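# CONVEX QUASIDISTANCES FOR PROXIMAL ALGORITHMS IN RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which complete Riemannian manifolds the regularization term of the proximal algorithm can be made convex by replacing the Riemannian distance with a comparable quasidistance. On every complete manifold, we prove that convex regularizers comparable to the squared distance exist if and only if some quasidistance comparable to the distance is convex in its first variable. For nonnegative sectional curvature, this happens exactly when the manifold is diffeomorphic to $\mathbb R^n$ and the radius $r$ of its ideal boundary exceeds $\pi/2$. The best comparison constant for such a quasidistance is then $-\cos r$. For a nonnegatively curved plane of total curvature $\omega$, the condition is $\omega<\pi$ and the constant is $\cos(\omega/2)$. We also classify the comparable quasidistances that are convex in both variables. It follows that, on a nonflat manifold of nonnegative curvature, a comparable quasidistance convex in its first variable is never symmetric.

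**Mathematics Subject Classification.** 90C25, 90C29, 53C20.

**Keywords.** Proximal point algorithm, quasidistances, convex functions, nonnegative curvature, ideal boundary, holonomy.

## 1. Introduction

The proximal point method of Martinet [12] and Rockafellar [18] solves a convex problem through a sequence of regularized problems, each of which is again convex. Ferreira and Oliveira [7] carried the method to Hadamard manifolds, where this feature survives because the Riemannian distance $d$ is convex. On a general manifold it is lost.

Moreno *et al.* [14] and Rocha *et al.* [17] regularized with the square of a quasidistance $q$, in order to model asymmetric costs of change. Papa Quiroz *et al.* [15] developed this approach for multiobjective problems on an arbitrary complete Riemannian manifold $M$, assuming that
$$\alpha\, d(x,y)\le q(x,y)\le \beta\, d(x,y),\qquad x,y\in M, \tag{1}$$
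for some $\alpha,\beta>0$. Their algorithm for convex objectives ([15], (20)) uses the subdifferential of $q^2(\cdot,x^k)$ in the sense of convex analysis. This set is nonempty at every point only if $q^2(\cdot,x^k)$ is convex. The convex quasidistance exhibited in [15], Example 2, is defined on a flat manifold.

This suggests the following question. *Which manifolds carry a quasidistance that satisfies (1) and is convex, or has a convex square, in its first variable? Can asymmetry provide a convexity that no distance has?*

Let $\kappa(M)$ be the largest ratio $\alpha/\beta$ in (1) among quasidistances convex in the first variable, with $\kappa(M)=0$ if there are none. We obtain three answers.

- On any complete manifold, convex regularizers comparable to $d^2$ exist if and only if $\kappa(M)>0$ (Theorem 2). The proof rests on a topological covering lemma. The same lemma shows that, on a contractible manifold, the lower bound in (1) for a convex quasidistance satisfying the upper bound need only be checked at infinity, from one point (Theorem 1).
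- In nonnegative sectional curvature we compute $\kappa(M)$ and give an optimal quasidistance (Theorem 3). For instance, the hyperboloid $t=c\sqrt{1+\|x\|^2}$ in Euclidean space, $c>0$, has $\kappa>0$ exactly when $c<\sqrt3$.
- A quasidistance satisfying (1) is convex in both variables only if $d$ is already convex in each variable, and we describe all such quasidistances (Theorem 4). Hence asymmetry is indispensable for the convexity of $q(\cdot,y)$ whenever $0<\kappa(M)<1$.

The closest earlier work concerns convexity in both variables. Witzgall [24] showed that in a linear space it forces a possibly asymmetric metric to come from a gauge. Szabó [22] and Lytchak [11] described metrics having the geodesics of a Riemannian manifold in terms of holonomy invariant norms; see also Ivanov and Lytchak [9]. Theorem 4 joins these two ideas. Jointly convex functions vanishing on the diagonal are a different requirement, studied in probability by Kendall [10]. Shioya [20] and Mendonça [13] proved splitting theorems for nonnegatively curved manifolds with large ideal boundary, and [13] studies its radius together with the sets of rays. We know of no previous treatment of the one-variable problem solved in Theorems 1–3.

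Section 2 collects the geometric tools and Section 3 introduces convex quasidistances. Section 4 treats arbitrary manifolds, and Section 5 those of nonnegative curvature. Section 6 deals with convexity in both variables. Section 7 applies the results to the proximal algorithm, and Section 8 lists what remains open.

## 2. Riemannian geometry tools

Throughout, $M$ is a connected complete Riemannian manifold without boundary, of dimension $n\ge2$. As in [15], a function $f:M\to\mathbb R$ is *convex* if it is convex along every geodesic, minimizing or not.

A convex function is locally Lipschitz, and its directional derivative
$$f'(y;v)=\inf_{t>0}\frac{f(\exp_y tv)-f(y)}{t}$$
is finite and sublinear in $v$; see [8, 23]. In particular,
$$f(\exp_y v)\ge f(y)+f'(y;v),\qquad f'(y;v)\ge -f'(y;-v). \tag{2}$$
As an infimum of continuous functions, $f'$ is upper semicontinuous on $TM$. By Dini's theorem, the quotients converge uniformly on the unit sphere $S_y\subset T_yM$ as $t\downarrow0$. The right derivative of $f$ along a smooth curve $c$ is $f'(c;\dot c)$.

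Given $x,z\neq p$, the *comparison angle* $\tilde\angle_p(x,z)\in[0,\pi]$ is defined by
$$d^2(x,z)=d^2(p,x)+d^2(p,z)-2\,d(p,x)\,d(p,z)\cos\tilde\angle_p(x,z).$$
A *ray* is a unit speed geodesic $[0,\infty)\to M$ that minimizes between any two of its points. When the sectional curvature satisfies $K\ge0$, we use the following theorems of Toponogov and of Cheeger and Gromoll [4, 5].

**(T1)** If $v,w\in T_xM$ generate minimizing geodesics on $[0,1]$, then $d(\exp_xv,\exp_xw)\le\|v-w\|$.

**(T2)** For minimizing geodesics $\gamma,\sigma$ from $p$, the angle $\tilde\angle_p(\gamma(s),\sigma(t))$ is nonincreasing in $s$ and in $t$.

**(T3)** For each ray $\sigma$, the Busemann function $b_\sigma(x)=\lim_{t\to\infty}\big(t-d(x,\sigma(t))\big)$ is convex and 1-Lipschitz.

**(T4)** $M$ is contractible if and only if it is diffeomorphic to $\mathbb R^n$. This is a consequence of the soul theorem.

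## 3. Convex quasidistances on Riemannian manifolds

**Definition 1.** A *quasidistance* is a function $q:M\times M\to[0,\infty)$ such that $q(x,z)\le q(x,y)+q(y,z)$, and $q(x,y)=q(y,x)=0$ exactly when $x=y$. It is *admissible* if it satisfies (1) for some $\alpha,\beta>0$. It is *convex* if $q(\cdot,y)$ is convex for every $y$.

Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $M$. For $\mathcal F\subset\mathcal C$ put
$$q_{\mathcal F}(x,y)=\sup_{f\in\mathcal F\cup\{0\}}\big(f(x)-f(y)\big). \tag{3}$$
This function satisfies the triangle inequality and $0\le q_{\mathcal F}\le d$, and it is convex in $x$. We write
$$q_M=q_{\mathcal C},\qquad \kappa(M)=\inf_{x\ne y}\frac{q_M(x,y)}{d(x,y)}\in[0,1].$$
Part (a) below shows that this is the constant of the Introduction.

**Proposition 1.**

(a) *$M$ carries a convex admissible quasidistance if and only if $\kappa(M)>0$. In that case the largest possible ratio $\alpha/\beta$ is $\kappa(M)$, and $q_M$ attains it.*

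(b) *$\kappa(M)=1$ if and only if $d(\cdot,y)$ is convex for every $y$.*

(c) *Every unit speed geodesic satisfies $d(\gamma(s),\gamma(t))\ge\kappa(M)|s-t|$.*

*Proof.* (a) Let $q$ be convex and admissible, scaled so that $\beta=1$. By the triangle inequality $q(\cdot,y)\in\mathcal C$. Hence $\alpha d\le q\le q_M$, and $\alpha\le\kappa(M)$. Conversely, if $\kappa(M)>0$, then $q_M$ is a convex quasidistance with $\kappa(M)d\le q_M\le d$.

(b) Both conditions say that $q_M=d$.

(c) The quotient $q_M(\gamma(s),\gamma(t))/(s-t)$ is nondecreasing in $s>t$, and it is at least $\kappa(M)$ for $s$ near $t$. Now use $d\ge q_M$. □

## 4. Existence on arbitrary manifolds

The first lemma is a standard deformation along descent directions; compare [1, 8].

**Lemma 1.** *Let $g:M\to\mathbb R$ be convex.*

(a) *If $M$ is contractible, every continuous map of a sphere $S^k$, $k\ge0$, into $\{g<0\}$ extends to a continuous map of the disc into $\{g<0\}$.*

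(b) *If $g(y)=0$ and $g\ge\alpha^2d^2(\cdot,y)$ for some $y$ and $\alpha>0$, then $M$ is contractible.*

*Proof.* Suppose that $g(z)\le c<c'$ and that $L\subset M$ is compact. We construct a homotopy, starting at the identity, which fixes $\{g\le c\}$ and carries $L$ into $\{g<c'\}$.

Choose $c<c_1<c_2<c'$, and set $\delta=c_1-c$ and $U=\{g>c_1\}$. For $x\in U$, the unit initial vector $u$ of a minimizing geodesic from $x$ to $z$ satisfies $g'(x;u)<-\delta/d(x,z)$, by (2). Upper semicontinuity, sublinearity and a partition of unity give a smooth vector field $X$ on $U$ with
$$\|X\|\le1,\qquad g'(x;X(x))<-\delta/d(x,z).$$
Multiply $X$ by a smooth function with values in $[0,1]$, supported in $U$ and equal to $1$ on $\{g\ge c_2\}$. The resulting flow is complete, fixes $\{g\le c\}$, and does not increase $g$.

Let $\rho>\max_L d(\cdot,z)$. If a trajectory from $L$ stays in $\{g\ge c_2\}$ until time $T$, then $g$ decreases along it by at least $\int_0^T\delta(\rho+t)^{-1}dt$. This integral diverges as $T\to\infty$, so the flow carries $L$ into $\{g<c'\}$ in finite time.

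For (a), extend the map to a disc in $M$ and let $L$ be its image. Apply the construction with $c'=0$ and with $c$ the maximum of $g$ on the image of the sphere.

For (b), take $c=0$ and $c'$ so small that $\{g<c'\}$ lies in a normal ball. Then every compact set contracts in $M$. All homotopy groups vanish, and Whitehead's theorem applies. □

The next lemma is the main tool. If convex functions decrease from $y$ towards all distant points, then they decrease at the same rate in all directions at $y$. This includes directions whose geodesics soon stop minimizing.

**Lemma 2.** *Let $M$ be contractible, $y\in M$ and $a,R>0$. Suppose that for each $z$ with $d(y,z)\ge R$ we are given a convex function $f_z$ such that*
$$f_z(z)<f_z(y)-a\,d(y,z).$$
*Then for each $u\in S_y$ one of these functions satisfies $f_z'(y;u)<-a$. Consequently, for each $x\ne y$ one of them satisfies*
$$f_z(x)-f_z(y)>a\,d(x,y). \tag{4}$$

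*Proof.* We may assume $f_z(y)=0$. Since $M$ is contractible, it is noncompact. Let $D$ be a compact domain with smooth boundary whose interior contains the closed ball $\bar B(y,R)$. The open sets $\{x: f_z(x)<-a\,d(y,x)\}$ cover $\partial D$. Triangulate $\partial D$ so finely that for each closed simplex $\tau$ one of the given functions, denoted $f_\tau$, satisfies
$$f_\tau<-a\,d(y,\cdot)\quad\text{on }\tau. \tag{5}$$

*Step 1: a map to the unit sphere.* For each vertex $\zeta_i$, choose the initial vector $u_i\in S_y$ of a minimizing geodesic from $y$ to $\zeta_i$. By (2) and (5), $f_\tau'(y;u_i)<-a$ whenever $\zeta_i\in\tau$.

If $\zeta\in\tau$ has barycentric coordinates $t_i$, put $w(\zeta)=\sum t_iu_i$. Sublinearity gives $f_\tau'(y;w(\zeta))<-a$, so $0<\|w(\zeta)\|\le1$. Thus $\ell=w/\|w\|$ is a continuous map $\partial D\to S_y$, and
$$f_\tau'(y;\ell(\zeta))<-a\quad\text{for }\zeta\in\tau. \tag{6}$$
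It suffices to prove that $\ell$ is surjective.

*Step 2: a homotopy avoiding $y$.* Put $j(\zeta)=\exp_y(\varepsilon\ell(\zeta))$. By (6) and the uniform convergence of difference quotients, we can choose $\varepsilon>0$ below the injectivity radius at $y$ so that $f_\tau\circ j<0$ on $\tau$, for each of the finitely many simplices. Define
$$O_\tau=\Big\{\max_{\tau'\supset\tau}f_{\tau'}<0\Big\}.$$
This set contains $\tau$ and $j(\tau)$, and it does not contain $y$. If $\tau_0$ is a face of $\tau$, then $O_{\tau_0}\subset O_\tau$.

We now argue as in the carrier lemma [3]. By induction on $\dim\tau$, we construct a homotopy from the inclusion of $\partial D$ to $j$ which maps $\tau\times[0,1]$ into $O_\tau$. At each stage the homotopy is already defined on the boundary of $\tau\times[0,1]$. That boundary is a sphere mapped into $O_\tau$, so Lemma 1(a) gives the extension. Therefore the inclusion of $\partial D$ is homotopic to $j$ in $M\setminus\{y\}$.

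*Step 3: surjectivity.* Use homology with coefficients in $\mathbb Z_2$. The domain $D$ represents the nonzero element of $H_n(M,M\setminus\{y\})$. Since $H_n(M)=0$, the boundary homomorphism is injective, and $[\partial D]\ne0$ in $H_{n-1}(M\setminus\{y\})$. If $\ell$ omitted a point of $S_y$, then $j$ would be homotopic to a constant in $M\setminus\{y\}$. By Step 2 this would give $[\partial D]=0$, a contradiction.

Finally, write $x=\exp_y(d(x,y)v)$ with $v\in S_y$. Taking $u=-v$ and using both inequalities in (2), we obtain (4). □

**Theorem 1.** *Let $M$ be contractible. Suppose that $q:M\times M\to[0,\infty)$ satisfies the triangle inequality and $q\le d$, and is convex in its first variable. Then, for every $p\in M$,*
$$\inf_{x\ne y}\frac{q(x,y)}{d(x,y)}=\liminf_{d(p,z)\to\infty}\frac{q(p,z)}{d(p,z)}. \tag{7}$$

*Proof.* The inequality $\le$ is clear. The right side does not depend on $p$, because $|q(p,z)-q(y,z)|\le d(p,y)$. Let $a>0$ be smaller than the right side, and fix $x\ne y$. For large $R$, the functions $f_z=q(\cdot,z)$ satisfy the hypothesis of Lemma 2. Hence, for some $z$,
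$$q(x,y)\ge q(x,z)-q(y,z)>a\,d(x,y).\qquad□$$

**Remark 1.** Contractibility is needed. On $\mathbb R\times S^1$, with $q((t,\theta),(t',\theta'))=|t-t'|$, the two sides of (7) are $0$ and $1$.

**Theorem 2.** *The following statements are equivalent.*

(a) *$M$ carries a convex admissible quasidistance.*

(b) *$M$ carries a quasidistance satisfying (1), for some $\alpha,\beta>0$, such that every $q^2(\cdot,y)$ is convex.*

(c) *There are $\alpha,\beta>0$ and convex functions $G_y$, $y\in M$, with $\alpha^2d^2(\cdot,y)\le G_y\le\beta^2d^2(\cdot,y)$.*

(d) *$M$ is contractible, and the right side of (7) is positive for $q=q_M$.*

*Moreover, (b) implies $\kappa(M)\ge\alpha/(2\beta)$, and (c) implies $\kappa(M)\ge\alpha^2/(4\beta^2)$.*

*Proof.* The implications (a)⇒(b)⇒(c) are immediate. By Lemma 1(b), (c) makes $M$ contractible. Theorem 1 and Proposition 1 then give (a)⇔(d). It remains to prove the two estimates, the second of which gives (c)⇒(a). We scale so that $\beta=1$, and fix $x\ne y$.

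Assume (c). For $z\ne y$ put $s=d(y,z)$ and
$$f_z=\frac{G_z-G_z(y)}{4s}.$$
Then $f_z(y)=0$ and $f_z(z)\le-\alpha^2s/4$. If $d(x',y)\le\rho$ and $w\in S_{x'}$, then (2) and $G_z\ge0$ give
$$f_z'(x';w)\le\frac{G_z(\exp_{x'}sw)}{4s^2}\le\Big(1+\frac{\rho}{2s}\Big)^2. \tag{8}$$
Let $0<a<\alpha^2/4$. For each $R$, Lemma 2 provides $z_R$ with $d(y,z_R)\ge R$ and $f_{z_R}(x)>a\,d(x,y)$. By (8) and the Arzelà–Ascoli theorem, these functions converge locally uniformly along some sequence $R\to\infty$. The limit $f$ is convex, and (8) shows that it is 1-Lipschitz. Thus
$$q_M(x,y)\ge f(x)-f(y)\ge a\,d(x,y),$$
which proves $\kappa(M)\ge\alpha^2/4$.

Under (b), use instead
$$f_z=\frac{q^2(\cdot,z)-q^2(y,z)}{2q(y,z)}.$$
Now $f_z(z)\le-\alpha s/2$. Since $q(\cdot,z)$ is 1-Lipschitz, the Lipschitz constant of $f_z$ on $\bar B(y,\rho)$ is at most $1+\rho/(\alpha s)$. The same argument gives $\kappa(M)\ge\alpha/2$. □

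Statement (c) involves no triangle inequality. So if convex admissible quasidistances do not exist on $M$, no Bregman or other proximal distance uniformly comparable to $d^2$ is convex in its first variable either.

## 5. Manifolds of nonnegative curvature

Let $M$ be noncompact with $K\ge0$, and fix $p\in M$. By (T2), any two rays $\gamma,\sigma$ from $p$ have a limit angle
$$\angle_\infty(\gamma,\sigma)=\lim_{t\to\infty}\tilde\angle_p(\gamma(t),\sigma(t))=\inf_{s,t>0}\tilde\angle_p(\gamma(s),\sigma(t)).$$
Identifying rays at angle zero gives the *ideal boundary* $M(\infty)$, whose Euclidean cone is the asymptotic cone of $M$; see [13, 20].

**Definition 2.** The *radius* of the ideal boundary is
$$r(M)=\inf_\gamma\sup_\sigma\angle_\infty(\gamma,\sigma)\in[0,\pi].$$
We denote by $q_B$ the function (3) associated with the family of Busemann functions $b_\sigma$ of the rays from $p$.

**Theorem 3.** *Let $K\ge0$. If $M$ is not diffeomorphic to $\mathbb R^n$, then $\kappa(M)=0$. If it is, then*
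$$\kappa(M)=\max\{0,-\cos r(M)\}\qquad\text{and}\qquad \kappa(M)\,d\le q_B\le d.$$
*In particular, the statements of Theorem 2 hold if and only if $M$ is diffeomorphic to $\mathbb R^n$ and $r(M)>\pi/2$. In that case $q_B$ is an optimal convex quasidistance.*

*Proof.* The first assertion follows from Theorem 2 and (T4). Suppose that $M$ is diffeomorphic to $\mathbb R^n$, and write $\kappa=\kappa(M)$ and $r=r(M)$.

*Lower bound.* Let $s_j=d(p,z_j)\to\infty$. After passing to a subsequence, the unit initial vectors of minimizing geodesics from $p$ to $z_j$ converge to that of a ray $\gamma$. By (T1), $d(z_j,\gamma(s_j))=o(s_j)$.

For any ray $\sigma$ from $p$, with $\theta=\angle_\infty(\gamma,\sigma)$, we have
$$d^2(\gamma(s),\sigma(t))\ge s^2+t^2-2st\cos\theta\ge(t-s\cos\theta)^2.$$
Hence $b_\sigma(\gamma(s))\le s\cos\theta$. Since $b_\sigma(p)=0$,
$$q_B(p,z_j)\ge-b_\sigma(z_j)\ge-s_j\cos\theta-o(s_j).$$
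Divide by $s_j$, let $j\to\infty$, and take the supremum over $\sigma$. As the sequence was arbitrary, the right side of (7) for $q_B$ is at least $-\cos r$. By (T3) and Theorem 1,
$$q_M\ge q_B\ge(-\cos r)\,d. \tag{9}$$

*Upper bound.* Suppose that $\kappa>0$, and let $\gamma$ be any ray from $p$. We shall find a ray $\sigma$ with $\cos\angle_\infty(\gamma,\sigma)\le-\kappa$. The argument adapts the idea of supporting vectors in Alexandrov geometry [16].

Take $R>\kappa^{-2}$, and put $y=\gamma(R)$ and $f=q_M(\cdot,y)$. Then $f\in\mathcal C$, $f(y)=0$ and $f(p)\ge\kappa R$. Since $f$ is Lipschitz, the function
$$f-\frac{d^2(p,\cdot)}{2\sqrt R}$$
has a maximizer $x$, and $f(x)\ge f(p)\ge\kappa R$. If $x=p$, then $f'(p;\cdot)\le0$. By (2), $p$ would minimize $f$, which is false. So $L=d(p,x)>0$.

Let $u\in S_x$ be the final velocity of a unit speed minimizing geodesic $\sigma_R$ from $p$ to $x$, and put $\mu=L/\sqrt R$. Maximality and the first variation inequality give $f'(x;w)\le\mu\langle u,w\rangle$ for all $w$. Applying this also to $-w$ and using (2), we get
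$$f'(x;w)=\mu\langle u,w\rangle,\qquad w\in T_xM.$$
In particular $\mu\le1$, that is, $L\le\sqrt R$.

Choose $w$ with $\exp_xw=y$ and $\|w\|=d(x,y)$, and let $\theta_R=\tilde\angle_p(x,y)$. By (T1), applied to $-Lu$ and $w$,
$$R^2\le L^2+\|w\|^2+2L\langle u,w\rangle.$$
Since $\|w\|^2=L^2+R^2-2LR\cos\theta_R$, this says that $\langle u,w\rangle\ge R\cos\theta_R-L$. Therefore
$$0=f(y)\ge f(x)+\mu\langle u,w\rangle\ge\kappa R+\mu R\cos\theta_R-\sqrt R.$$
Thus $\mu\cos\theta_R\le-\kappa+R^{-1/2}<0$. As $0<\mu\le1$, it follows that
$$\cos\theta_R\le-\kappa+R^{-1/2},\qquad L=\mu\sqrt R\ge\kappa\sqrt R-1.$$

Along some sequence $R\to\infty$, the geodesics $\sigma_R$ therefore converge to a ray $\sigma$. For fixed $s$ and large $R$, (T2) gives $\tilde\angle_p(\sigma_R(s),\gamma(s))\ge\theta_R$. Letting first $R\to\infty$ and then $s\to\infty$, we obtain $\cos\angle_\infty(\gamma,\sigma)\le-\kappa$. Since $\gamma$ was arbitrary, $\kappa\le-\cos r$. Together with (9), this proves the theorem. □

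**Corollary 1.** *Let $M$ be a complete plane with $K\ge0$ and total curvature $\omega$. Then $\kappa(M)=\cos(\omega/2)$ if $\omega<\pi$, and $\kappa(M)=0$ otherwise.*

*Proof.* The ideal boundary is a circle of length $2\pi-\omega$, reduced to a point if $\omega=2\pi$; see [19]. Hence $r(M)=\pi-\omega/2$. □

**Example 1.** For $c>0$, give
$$H_c=\{(x,t)\in\mathbb R^n\times\mathbb R:\ t=c\sqrt{1+\|x\|^2}\}$$
the metric induced by Euclidean space. It has $K>0$. In polar coordinates the metric is $ds^2+\varphi(s)^2g_{S^{n-1}}$, with $\varphi(s)/s\to(1+c^2)^{-1/2}$. So $H_c(\infty)$ is the unit sphere scaled by this factor, and $r(H_c)=\pi/\sqrt{1+c^2}$. Consequently,
$$\kappa(H_c)=-\cos\frac{\pi}{\sqrt{1+c^2}}\quad\text{if }c<\sqrt3,\qquad\kappa(H_c)=0\quad\text{if }c\ge\sqrt3.$$
The ideal boundary of the paraboloid $t=\|x\|^2$ is a point, so the paraboloid also has $\kappa=0$.

## 6. Convexity in both variables

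**Definition 3.** A *parallel gauge* is a function $N:TM\to\mathbb R$ that is sublinear on each tangent space, positive on nonzero vectors, and invariant under parallel transport.

We use the theorems of de Rham and of Berger and Simons [2, 21]. A complete simply connected manifold is a Riemannian product $M_0\times M_1\times\dots\times M_k$, where $M_0$ is Euclidean. Each other factor either has holonomy transitive on the unit sphere or is an irreducible symmetric space. If $M$ is contractible, the symmetric factors are of noncompact type, and hence are Hadamard manifolds.

**Theorem 4.** *$M$ carries an admissible quasidistance convex in each variable if and only if $\kappa(M)=1$. In that case, these quasidistances are exactly those given by*
$$q(\exp_yv,\,y)=N(v),\qquad v\in T_yM, \tag{10}$$
*where $N$ is a parallel gauge.*

*Proof.* Let $q$ be admissible and convex in each variable, and define $N$ by (10). Then $N$ is locally Lipschitz on $TM$.

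*Step 1: $q$ is linear along geodesics* (compare [24]). For a geodesic $\gamma$ and $t<s$, put $\rho(t,s)=q(\gamma(s),\gamma(t))/(s-t)$. If $t<m<s$, the two convexity assumptions give $\rho(t,m)\le\rho(t,s)$ and $\rho(m,s)\le\rho(t,s)$. The triangle inequality gives
$$(s-t)\rho(t,s)\le(m-t)\rho(t,m)+(s-m)\rho(m,s).$$
So the three values are equal, and $\rho$ is constant. Thus $N$ is positively homogeneous and invariant under the geodesic flow. On $T_yM$ it equals the directional derivative of $q(\cdot,y)$ at $y$. Hence it is sublinear, and $N(v)\ge\alpha\|v\|$.

*Step 2: $N$ is parallel.* Let $v\in TM$ be a point of differentiability of $N$, and let $\gamma$ be the geodesic with $\dot\gamma(0)=v$. By flow invariance, $N$ is differentiable at every $\dot\gamma(t)$, and its differential there is smooth in $t$. Let $A(t)$ and $P(t)$ be the horizontal and vertical parts of this differential. For a variation $\gamma_s$ with variation field $W$,
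$$\partial_s|_{s=0}\,N(\dot\gamma_s(t))=\langle A,W\rangle+\langle P,W'\rangle, \tag{11}$$
where primes denote covariant derivatives along $\gamma$.

A smooth curve $c$ satisfies $q(c(t+h),c(t))=hN(\dot c(t))+O(h^2)$ as $h\downarrow0$. By the triangle inequality,
$$q(c(t_1),c(t_0))\le\int_{t_0}^{t_1}N(\dot c)\,dt,$$
with equality for geodesics. So $\gamma$ minimizes this integral among curves with the same endpoints. By dominated convergence, the integral of (11) is zero whenever $W$ vanishes at the endpoints. Therefore $A=P'$.

For a variation through geodesics, (11) does not depend on $t$. Hence $\langle P,J\rangle''=0$ for every Jacobi field $J$. Take $J(0)=0$, so that $J''(0)=0$, and let $J'(0)$ be arbitrary. This gives $P'(0)=0$, that is, $A(0)=0$.

By Rademacher's theorem, the horizontal derivative of $N$ vanishes almost everywhere. Consider the horizontal lift of a compactly supported smooth vector field on $M$. By Fubini's theorem $N$ is constant on almost all of its trajectories, and by continuity on all of them. Every short regular arc in $M$ is an integral curve of such a field, so $N$ is parallel.

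*Step 3: $d$ is convex.* By Theorem 2, $M$ is contractible. On the Euclidean and symmetric factors, the distances $d_i$ are convex. On a factor with transitive holonomy, $N$ is a constant multiple of the Riemannian norm. By (10), $q$ restricts there to a multiple of $d_i$, so $d_i(\cdot,y_i)$ is again convex. Thus $d(\cdot,y)=\big(\sum d_i^2(\cdot,y_i)\big)^{1/2}$ is convex, and $\kappa(M)=1$.

*Step 4: the converse.* Let $\kappa(M)=1$ and let $N$ be a parallel gauge. By Proposition 1(c) all geodesics minimize, so each $\exp_y$ is a diffeomorphism. Hence (10) defines a function $q$ satisfying (1).

Take $y\in M$ and $\xi=(\xi_0,\dots,\xi_k)\in T_yM$ with $\langle\xi,\cdot\rangle\le N$ on $T_yM$. Define
$$f_\xi(x)=\sum_{\xi_i\ne0}\|\xi_i\|\,h_i(x_i),\qquad h_i(x_i)=\lim_{t\to\infty}\Big(d_i\big(x_i,\exp_{y_i}(-t\xi_i/\|\xi_i\|)\big)-t\Big).$$
Each $h_i$ is convex and 1-Lipschitz, and has slope $-1$ at $y_i$ in the direction of $-\xi_i$. Its only subgradient there is $\xi_i/\|\xi_i\|$. Consequently,
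$$f_\xi(\exp_yv)-f_\xi(y)\ge\langle\xi,v\rangle. \tag{12}$$

For any $x$ and $w\in T_xM$, there is a parallel translate $\eta\in T_xM$ of $\xi$, along a suitable path, with $f_\xi'(x;w)\le\langle\eta,w\rangle$. We choose it factor by factor.

- On $M_0$, take $\eta_0=\xi_0$.
- On a factor with transitive holonomy, take $\eta_i$ of norm $\|\xi_i\|$ with $\langle\eta_i,w_i\rangle=\|\xi_i\|\|w_i\|$.
- On a symmetric factor, take $\eta_i=\|\xi_i\|\nabla h_i(x_i)$. This is a parallel translate of $\xi_i$, because the connected isometry group is generated by transvections and its stabilizer of a point at infinity is transitive on the factor [6].

It follows that $f_\xi'(x;w)\le N(w)$. Integrating along geodesics gives $f_\xi(x)-f_\xi(x')\le q(x,x')$ for all $x,x'$. Since $N(v)$ is the supremum of the right side of (12), we conclude that
$$q(x,x')=\sup_{y,\,\xi}\big(f_\xi(x)-f_\xi(x')\big).$$
So $q$ satisfies the triangle inequality and is convex in its first variable. Exchanging the variables replaces $N(v)$ by the parallel gauge $N(-v)$, which gives convexity in the second. □

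**Corollary 2.** *If $\kappa(M)<1$, no convex admissible quasidistance on $M$ is symmetric. This applies to every nonflat manifold with $K\ge0$.*

*Proof.* A symmetric convex quasidistance is convex in each variable, so Theorem 4 applies. If $K\ge0$ and $\kappa(M)=1$, every complete geodesic is a line by Proposition 1(c). Toponogov's splitting theorem [4] then shows that $M$ is Euclidean. □

**Remark 2.** Example 2 of [15] is of the form (10) on a flat manifold. On hyperbolic space, whose holonomy is transitive, Theorem 4 leaves only the multiples of $d$.

## 7. Application to the proximal algorithm

Let $F:M\to\mathbb R^m$ have convex components. Following [15], take $x^k\in M$, $\lambda_k>0$ and $z^k\in\mathbb R^m_+$ with $\|z^k\|=1$. Put $h_k=\langle F(\cdot),z^k\rangle$ and $\Omega_k=\{x:F_i(x)\le F_i(x^k)\text{ for all }i\}$. Without errors, the step of the convex algorithm of [15] asks for $x\in\Omega_k$ with
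$$0\in\partial h_k(x)+\lambda_k\,\partial\big(q^2(\cdot,x^k)\big)(x)+\mathcal N_{\Omega_k}(x). \tag{13}$$
Here $\xi\in\partial f(x)$ means that $f(\exp_xv)\ge f(x)+\langle\xi,v\rangle$ for all $v$. Likewise, $\nu\in\mathcal N_{\Omega_k}(x)$ means that $\langle\nu,v\rangle\le0$ whenever $\exp_xv\in\Omega_k$.

**Proposition 2.** *Let $q$ be as in Theorem 2(b). Then (13) has a solution. Its solutions are exactly the minimizers over $\Omega_k$ of the convex function $\varphi_k=h_k+\lambda_kq^2(\cdot,x^k)$, and each satisfies*
$$\lambda_k\,q^2(x,x^k)\le\|F(x)-F(x^k)\|.$$

*Proof.* By (2), $h_k$ decreases at most linearly with the distance from $x^k$. So $\varphi_k$ is coercive by (1), and it has a minimizer on the closed set $\Omega_k$. Adding the inequalities that define the three sets in (13) shows that every solution is a minimizer.

Conversely, let $x$ be a minimizer, and let $T$ be the closed cone generated by $\{v:\exp_xv\in\Omega_k\}$. The set $\Omega_k$ is totally convex, and the midpoint of $\exp_x tv$ and $\exp_x tw$ is $\exp_x\big(t(v+w)/2+o(t)\big)$. Hence $T$ is convex. Its polar is $\mathcal N_{\Omega_k}(x)$, and $\varphi_k'(x;\cdot)\ge0$ on $T$. The Euclidean sum rule in $T_xM$, followed by (2), gives (13).

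The last inequality follows from $\varphi_k(x)\le\varphi_k(x^k)$. □

Thus, on $H_c$ with $c<\sqrt3$, the choice $q=q_B$ makes every exact step a solvable convex problem, although the curvature is positive everywhere.

**Remark 3.** The geometry can obstruct (13) itself. Let $m=1$ and let $F$ be smooth with positive definite Hessian, such as the height on a paraboloid. Suppose that $\exp_xv=x$ for some $v\ne0$. Then $\langle\nabla F(x),v\rangle<0$, while every element of the other two sets in (13) has nonpositive product with $v$. So no exact step ends at the base point of a geodesic loop, whatever the quasidistance.

## 8. Conclusions

– Quasidistances entered proximal methods for modelling reasons. Theorem 3 and Corollary 2 add a geometric one: on some positively curved manifolds an admissible quasidistance is convex, while no admissible distance is.

– Theorems 1 and 2 need no curvature assumption, but they do not give an explicit value of $\kappa(M)$ when the curvature changes sign. We do not know whether $\kappa(M)>0$ for every complete plane with $\int_M\max\{K,0\}<\pi$.

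– If only $q^2(\cdot,y)$ is required to be convex, the class of manifolds is the same, and the best ratio $\alpha/\beta$ lies between $\kappa(M)$ and $2\kappa(M)$. We have not determined its exact value, nor whether a symmetric distance can meet this weaker requirement on $H_c$ for $c<\sqrt3$.
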